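\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}

\title{On the Broadcast Rate of Index Coding Problems with Symmetric Interference in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In index coding with symmetric and neighboring interference, $K$ receivers lie on a ring, and each is interfered by the $U$ messages before and the $D\ge U$ messages after its own. We study this problem on the $n$-dimensional torus, where the interference region is a product of $n$ such windows. For every $K\ge D+U+2$ and every finite field, we prove that the optimal vector linear broadcast rate lies between $\gamma^n$ and $K\sqrt n\,\gamma^n$, where $\gamma=K(U+1)/(K-D+U)$. When $U=D$, the lower bound $(D+1)^n$ also holds for nonlinear codes. For $U=D=1$ and odd $K\ge5$, our codes beat every orthogonal schedule by a factor exponential in $n$. For consecutive interference with gap $m$, $U=D$ and $K\ge(D+2m+1)^2$, we show that the exponential growth rate in $n$, over all codes, is $\lfloor (D+2m+1)/(m+1)\rfloor$. For neighboring interference with $n$ fixed and $K\to\infty$, we find the broadcast rate over all codes exactly: it is $(U+1)^{n-1}(U+1+n(D-U))$. As an application, we determine the complex partially symmetric rank of every tensor product of binary monomials.
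\end{abstract}

\section{Introduction and Background}
\label{sec1}

In an index coding problem \cite{BK,BBJK}, a transmitter holds several messages and broadcasts one codeword. Each receiver must recover its own message from the codeword and from the messages that it already knows. The remaining messages are its \emph{interference}. The \emph{broadcast rate} $\beta$ is the infimum, over all zero-error codes, of the codeword length divided by the message length, and the capacity is $1/\beta$. For a finite field $\F$, we write $\beta_\F$ for the same infimum over vector linear codes over $\F$. Thus $\beta\le\beta_\F$.

Let $[a:b]=\{a,a+1,\dots,b\}$. The single unicast index coding problem with symmetric and consecutive interference, SUICP(SCI), was introduced by Vaddi and Rajan \cite{VR}. Its messages and receivers are indexed by $\Z_K$. Receiver $k$ wants $x_k$ and knows exactly the messages whose indices lie outside $k+W$, where
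\begin{equation}
\label{window}
W=[-m-U:-m-1]\cup\{0\}\cup[m+1:m+D]
\end{equation}
and $0\le U\le D$. The case $m=0$, where $W=[-U:D]$, is the problem with symmetric and neighboring interference, SUICP(SNI).

Maleki, Cadambe and Jafar \cite{MCJ} showed that the rate of SUICP(SNI) is at least $D+1$ and tends to $D+1$ as $K\to\infty$. On a finite ring there can be a wrap-around penalty. For example, $\beta=K/\lfloor K/2\rfloor$ when $U=D=1$ \cite{BKL}. Vaddi and Rajan constructed near-optimal codes from adjacent row independent (AIR) matrices \cite{VR5,VR}. They bounded the rate of SUICP(SCI) below by $(D+2m+1)/(m+1)$, and showed that this value is attained under a gcd condition \cite{VR}.

\subsection{Interference on a torus}

These problems model locally connected wireless networks \cite{TIM}, but in only one spatial dimension. We consider the same interference in $n$ dimensions. Let
\[
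G=\Z_{K_1}\times\dots\times\Z_{K_n},\qquad \mathcal W=W_1\times\dots\times W_n,
\]
where $W_i$ is the window \eqref{window} with parameters $D_i,U_i,m_i$. Receiver $k\in G$ wants $x_k$ and knows exactly the $x_j$ with $j\notin k+\mathcal W$. We say that $k$ \emph{hears} $j$ if $j\ne k$ and $j\in k+\mathcal W$. We always assume
\[
0\le U_i\le D_i,\qquad K_i\ge D_i+U_i+2m_i+1 .
\]
The assumption $U_i\le D_i$ is harmless, since reflecting an axis exchanges $U_i$ and $D_i$. We call this problem SUICP(SCI) on $G$, or SUICP(SNI) on $G$ if every $m_i$ is zero. For $n=2$ and $U_i=D_i=1$, $m_i=0$, it is a square array in which each receiver hears its eight neighbors.

There are two obvious schemes. The first applies a ring code along each axis in turn. For SUICP(SNI) it costs at least $\prod_i(D_i+1)$. The second is \emph{orthogonal scheduling}, which time-shares among sets of receivers that do not hear one another and sends the sum of the messages in each set. For $U=D$, its performance as $n$ grows is governed by the Shannon capacity of the ring's interference graph, which is unknown even for the $7$-cycle. We show that coding can do exponentially better than both schemes, and that the best linear growth rate for SUICP(SNI) has a closed form.

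\subsection{Related work}

The interference graph of the torus is the strong product of the interference graphs of the rings. Blasiak, Kleinberg and Lubetzky \cite{BKL2} studied lexicographic products, under which the powers of the $5$-cycle have rate $(5/2)^n$. For the product considered here we obtain $2^{n+o(n)}$. Shanmugam, Dimakis and Langberg \cite{SDL} showed that the standard graph-theoretic index codes gain at most a constant factor over orthogonal scheduling. We know of no earlier determination of the rates studied below.

Our linear converse uses the product argument of Haemers \cite{Hae}; see also \cite{LS,BC} and, for directed cycles, \cite{Blo}. We apply it to a matrix with the parameters of the code of \cite{MCJ} for neighboring \emph{side-information}. Our construction passes to a level set of an additive height function. This device is familiar from Sperner capacity \cite{GKV} and from combinatorial degenerations of tensors \cite{BCS}. The new point is that it removes the interference left by a ring code that fails in an acyclic way, and that such a code exists with parameters matching the converse.

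\subsection{Contributions}

Throughout the paper, put
\[
u_i=U_i+1,\quad e_i=D_i-U_i,\quad
\omega_i=\Big\lfloor\frac{U_i+2m_i+1}{m_i+1}\Big\rfloor,
\]
\[
\Gamma=\prod_{i=1}^n\frac{K_iu_i}{K_i-e_i},\qquad
\Delta=\Big(\sum_{i=1}^nK_i^2\Big)^{1/2},
\]
\[
B=\Big(1+\sum_{i=1}^n\frac{e_i}{u_i}\Big)\prod_{i=1}^nu_i .
\]
Our results are as follows.
\begin{itemize}
\item For SUICP(SNI) on every torus with $K_i\ge D_i+U_i+2$, and over every finite field, $\Gamma\le\beta_\F\le\Delta\Gamma$ (Theorem \ref{main}). If $U_i=D_i$ for all $i$, the lower bound holds for all codes.
\item For SUICP(SCI) with $U_i=D_i$ and $K_i\ge(D_i+2m_i+1)^2$, we have $\prod_i\omega_i\le\beta\le\Delta\prod_i\omega_i$ (Theorem \ref{sci}). We also give bounds for $U_i<D_i$.
\item For SUICP(SNI), $\beta=B$ whenever $B$ divides every $K_i$, and $\beta\to B$ as all $K_i\to\infty$ with the other parameters fixed (Theorem \ref{cap}). This holds over all codes and extends the value $D+1$ of \cite{MCJ} to every dimension.
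\item For $1\le U_i\le D_i$, the partially symmetric rank of $\bigotimes_i x_i^{U_i}y_i^{D_i}$ over $\C$ is $B$ (Theorem \ref{rank}).
\end{itemize}

Section \ref{sec2} proves the lower bounds, and Section \ref{sec3} constructs the codes. Section \ref{sec4} finds the capacity on large tori. Section \ref{sec5} treats tensor rank, and Section \ref{sec6} lists what remains open.

\section{Lower Bounds on the Broadcast Rate}
\label{sec2}

We begin with the standard acyclic bound \cite{BBJK}, which applies to all codes.

\begin{lemma}
\label{acyclic}
Let $s_1,\dots,s_r\in G$ be distinct, and suppose that $s_a$ hears $s_b$ whenever $a<b$. Then $\beta\ge r$.
\end{lemma}
\begin{proof}
Fix all the other messages. Of the $r$ remaining ones, receiver $s_a$ knows at most $x_{s_1},\dots,x_{s_{a-1}}$. By induction on $a$, the codeword determines all $r$ messages.
\end{proof}

\begin{theorem}
\label{lower1}
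For SUICP(SCI) on $G$, $\beta\ge\prod_i\omega_i$. For SUICP(SNI) on $G$, $\beta\ge B$.
\end{theorem}
\begin{proof}
We have $(\omega_i-1)(m_i+1)\le m_i+U_i$. Hence the points of $\prod_i\{0,m_i+1,\dots,(\omega_i-1)(m_i+1)\}$ all hear one another, and Lemma \ref{acyclic} gives the first claim.

For the second claim, start with the box $S_0=\prod_i[0:U_i]$. For $j\in[1:n]$ and $h\in[1:e_j]$, define the layer
\[
S_{j,h}=\prod_{i<j}[e_i:D_i]\times\{U_j+h\}\times\prod_{i>j}[0:U_i].
\]
List the points of $S_0$ first, and then the layers in lexicographic order of $(j,h)$. Each $S_{j,h}$ has a larger $j$th coordinate than all earlier groups, so the groups are disjoint. They lie in $\prod_i[0:D_i]$ and therefore remain disjoint in $G$. Their total size is $\prod_iu_i+\sum_je_j\prod_{i\ne j}u_i=B$.

The points of $S_0$ hear one another. Let $s\in S_{j,h}$, and let $s'$ lie in the same group or an earlier one.
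\begin{itemize}
\item For $i<j$, we have $s_i\in[e_i:D_i]$ and $s'_i\in[0:D_i]$.
\item For $i=j$, we have $0\le s'_j\le s_j\le D_j$.
\item For $i>j$, both coordinates lie in $[0:U_i]$.
\end{itemize}
In each case $s_i-s'_i\in[-U_i:D_i]$. So every point hears all later points, and Lemma \ref{acyclic} applies.
\end{proof}

For linear codes, a second bound takes the side lengths into account. When we work with a single axis, we omit the subscript $i$.

\begin{lemma}
\label{dual}
Let $K\ge D+U+1$. Over any field with at least $K$ elements, there is a matrix $N=(N_{kj})_{k,j\in\Z_K}$ with $u\times u$ blocks such that
\begin{enumerate}
\item every $N_{kk}$ is invertible;
\item $N_{kj}=0$ unless $j-k\in[-U:D]$ modulo $K$;
\item $\operatorname{rank}N\le K-e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose distinct field elements $\alpha_j$, $j\in\Z_K$, and put
\[
g_k(z)=\prod_{j\notin k+[0:e]}(z-\alpha_j),\quad
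N_{kj}=\big(g_{k+a}(\alpha_{j+b})\big)_{a,b\in[0:U]}.
\]
Each $g_k$ has degree $K-e-1$, which proves 3). The $(a,b)$ entry of $N_{kj}$ is nonzero exactly when $j-k+b-a\in[0:e]$ modulo $K$. This proves 2). Since $K-U>e$, it also shows that $N_{kk}$ is upper triangular with nonzero diagonal.
\end{proof}

\begin{theorem}
\label{lower2}
For SUICP(SNI) on $G$ and every finite field $\F$, $\beta_\F\ge\Gamma$.
\end{theorem}
\begin{proof}
Consider a linear code that sends $\sum_jE_jx_j$, where $x_j\in\F^t$ and $E_j\in\F^{\ell\times t}$. Since receiver $k$ can decode, $E_k$ is injective, and its column space meets the span of the interfering columns only in zero. Hence there is $R_k\in\F^{t\times\ell}$ with $R_kE_k=I$ and $R_kE_j=0$ whenever $k$ hears $j$. The block matrix $M=(R_kE_j)_{k,j\in G}$ has rank at most $\ell$.

Extending the field does not change ranks, so we may apply Lemma \ref{dual} on every axis. Let $N$ be the Kronecker product of the resulting $n$ matrices. Its blocks $N_{kj}$, for $k,j\in G$, have size $\prod_iu_i$. They are invertible for $j=k$ and zero for $j\notin k+\mathcal W$.

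The matrix $(M_{kj}\otimes N_{kj})_{k,j\in G}$ is a submatrix of $M\otimes N$. If $j\ne k$, then one of $M_{kj}$ and $N_{kj}$ vanishes. So this submatrix is block diagonal and invertible, and
\[
t\prod_iK_iu_i\le\operatorname{rank}M\cdot\operatorname{rank}N\le\ell\prod_i(K_i-e_i).
\]
Thus $\ell/t\ge\Gamma$.
\end{proof}

\section{Near-Optimal Vector Linear Index Codes}
\label{sec3}

The construction has three steps.
\begin{itemize}
\item On each ring, assign heights to the receivers, and cancel only the interference that does not come from a greater height.
\item Take the tensor product of these incomplete codes and restrict it to one level of total height. On that level it is a valid code.
\item Time-share over all translates of the level.
\end{itemize}

A scalar linear code over a finite extension of $\F$ is a vector linear code over $\F$ with the same rate. We may therefore assume that $\F$ is large. We deal with the last step first.

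\begin{lemma}
\label{average}
Let $T\subseteq G$ be nonempty. Suppose there are vectors $v_k\in\F^r$, $k\in T$, such that each $v_k$ lies outside the span of the $v_j$ with $j\in T$ heard by $k$. Then $\beta_\F\le r|G|/|T|$.
\end{lemma}
\begin{proof}
From $\sum_{j\in T}x_jv_j$, each receiver in $T$ can subtract the messages it knows and then recover its own symbol. The same holds for every translate of $T$. Send one such codeword for each of the $|G|$ translates, using fresh symbols each time. This takes $r|G|$ transmissions and delivers $|T|$ symbols to every receiver.
\end{proof}

\begin{definition}
\label{graded}
A \emph{graded code} of dimension $r$ on a ring consists of a nonempty set $T\subseteq\Z_K$, a height function $h:T\to\Z$, and vectors $v_k\in\F^r$ for $k\in T$, such that for every $k\in T$,
\[
v_k\notin\operatorname{span}\{v_j: j\in T,\ k\text{ hears }j,\ h(j)\le h(k)\}.
\]
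Its \emph{variance} is the variance of $h(k)$ for $k$ uniform on $T$.
\end{definition}

\begin{lemma}
\label{product}
Suppose that the $i$th ring has a graded code $(T_i,h_i,v^{(i)})$ of dimension $r_i$ and variance at most $(K_i^2-1)/12$, for every $i$. Then SUICP(SCI) on $G$ satisfies
\[
\beta_\F\le\Delta\prod_{i=1}^n\frac{K_ir_i}{|T_i|}.
\]
\end{lemma}
\begin{proof}
For $k\in\prod_iT_i$, put
\[
h(k)=\sum_ih_i(k_i),\qquad v_k=\bigotimes_iv^{(i)}_{k_i}.
\]
Let $T$ be a largest level set of $h$, and fix $k\in T$. For each $i$, choose a linear functional $w_i$ that equals $1$ on $v^{(i)}_{k_i}$ and vanishes on the span in Definition \ref{graded}. Then $w=\bigotimes_iw_i$ equals $1$ on $v_k$.

Suppose that $k$ hears $j\in T$. Since $j\ne k$ and $h(j)=h(k)$, there is a coordinate $i$ with $j_i\ne k_i$ and $h_i(j_i)\le h_i(k_i)$. On the $i$th ring, $k_i$ hears $j_i$. Hence $w_i$ vanishes on $v^{(i)}_{j_i}$, and $w(v_j)=0$. So Lemma \ref{average} applies to $T$ with $r=\prod_ir_i$.

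It remains to show that $\rho=|T|/\prod_i|T_i|$ is at least $1/\Delta$. Choose $k$ uniformly from $\prod_iT_i$, and let $Z$ be $h(k)$ plus an independent uniform variable on $[-\frac12,\frac12]$. The density of $Z$ is at most $\rho$, so
\[
\operatorname{Var}Z\ge\int_0^{1/(2\rho)}2y(1-2\rho y)\,dy=\frac1{12\rho^2}.
\]
On the other hand, $12\operatorname{Var}Z\le1+\sum_i(K_i^2-1)\le\Delta^2$.
\end{proof}

The next lemma gives a graded code whose parameters match Theorem \ref{lower2} exactly.

\begin{lemma}
\label{ring}
Let $m=0$ and $K\ge D+U+2$. The ring has a graded code of dimension $u$ with $|T|=K-e$ and variance at most $(K^2-1)/12$.
\end{lemma}
\begin{proof}
Put $L=K-e$ and $P=L-u$. The assumption on $K$ says that $P\ge u$. Choose distinct $\alpha_0,\dots,\alpha_{P-1}\in\F$, and for $j\in\Z$ define
\[
v_j=(1,\alpha_{j\bmod P},\dots,\alpha_{j\bmod P}^{\,U})\in\F^u.
\]
This sequence has period $P$, and any $u$ consecutive terms are linearly independent. Take $T=[0:L-1]$ and $h(k)=k$. The variance is $(L^2-1)/12$.

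Suppose that $k\in T$ hears $j\in T$ with $j<k$. Either $j\in[k-U:k-1]$, or the interference wraps around the ring, in which case
\[
0\le j\le k+D-K=k+U-L .
\]
In the second case,
\[
k-U\le L-1-U=P\le j+P\le k-1,
\]
and $v_j=v_{j+P}$. In both cases $v_j$ is one of $v_{k-U},\dots,v_{k-1}$, and $v_k$ is not in the span of these vectors.
\end{proof}

\begin{theorem}
\label{main}
Consider SUICP(SNI) on $G$ with $K_i\ge D_i+U_i+2$ for all $i$. Over every finite field $\F$,
\[
\Gamma\le\beta_\F\le\Delta\,\Gamma .
\]
If $U_i=D_i$ for all $i$, then also $\beta\ge\Gamma=\prod_i(D_i+1)$.
\end{theorem}
\begin{proof}
The lower bound on $\beta_\F$ is Theorem \ref{lower2}. The upper bound follows from Lemmas \ref{product} and \ref{ring}. If every $e_i$ is zero, then $\Gamma=B$, and Theorem \ref{lower1} gives the last claim.
\end{proof}

\begin{corollary}
\label{growth}
For SUICP(SNI) on $\Z_K^n$ with the same $D,U$ on every axis and $K\ge D+U+2$,
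\[
\lim_{n\to\infty}\beta_\F^{1/n}=\frac{K(U+1)}{K-D+U}
\]
over every finite field. If $U=D$, then $\lim_{n\to\infty}\beta^{1/n}=D+1$.
\end{corollary}

So for $U=D$, the wrap-around penalty has no effect on the growth rate. For $U<D$, the growth rate tends to $U+1$ as $K$ increases, although a single long ring has rate close to $D+1$.

\begin{example}
Let $K=7$, $D=3$ and $U=1$. Then $L=5$ and $P=3$. On $T=[0:4]$ we may use the vectors
\[
(1,0),\ (0,1),\ (1,1),\ (1,0),\ (0,1)
\]
over any field. The only receiver that hears two lower ones is $4$. It hears $3$ and $0$, whose vectors are aligned. Hence
\[
2.8^n\le\beta_\F\le7\sqrt n\cdot2.8^n,
\]
while coding along each axis in turn costs at least $4^n$.
\end{example}

\begin{example}
\label{odd}
Let $U=D=1$, $m=0$, and let $K\ge5$ be odd. The interference graph is the $n$th strong power of the cycle $C_K$. By Lov\'asz's bound \cite{Lov}, an independent set in this graph has at most
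\[
\Big(\frac{K\cos(\pi/K)}{1+\cos(\pi/K)}\Big)^n
\]
vertices. Every orthogonal schedule therefore has rate at least $(1+\sec(\pi/K))^n$. Theorem \ref{main} gives
\[
2^n\le\beta\le K\sqrt n\,2^n,
\]
which is exponentially smaller. For $K=5$, the upper bound is below $5^{n/2}$ for all $n\ge30$.
\end{example}

\begin{note}
The rows of a $P\times u$ AIR matrix, read cyclically, also have the independence property used in Lemma \ref{ring} \cite[Lemma 5]{VR}. With this choice the codes have $0/1$ coefficients and work over every field without an extension. When $U_i=D_i$ for all $i$, sending one codeword for each level of $h$ gives a scalar code of length $(1+\sum_i(K_i-1))\prod_i(D_i+1)$.
\end{note}

\begin{note}
The factor $\Delta$ cannot be replaced by a constant depending only on $D$ and $U$. Fix $U<D$ and take $K=n$. By Theorem \ref{lower1}, $\beta_\F/\Gamma\ge(1+ne/u)(1-e/n)^n$, which grows linearly in $n$.
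\end{note}

\subsection{Upper bounds for SUICP(SCI)}

We now allow gaps. When $U=D$, a different graded code meets the first bound of Theorem \ref{lower1}.

\begin{lemma}
\label{circular}
Let $U=D$, $d=D+2m+1$ and $K\ge d^2$. The ring has a graded code of dimension $\omega=\lfloor d/(m+1)\rfloor$ with $T=\Z_K$ and variance at most $(K^2-1)/12$.
\end{lemma}
\begin{proof}
Put $s=m+1$, $q=\omega+1$ and $p=\lfloor K/d\rfloor$. Since $p\ge d$ and $qs\ge d+1$,
\[
K<(p+1)d\le p(d+1)\le qps .
\]
Define a color $c(k)\in[0:q-1]$ and a height $h(k)\in[0:K-1]$ by
\[
q\cdot(pk\bmod K)=c(k)K+h(k).
\]
The height is uniform on the multiples of $g=\gcd(qp,K)$ in $[0:K-1]$, so its variance is $(K^2-g^2)/12$. Assign to the $q$ colors the $\omega$ unit vectors of $\F^\omega$ and the all-ones vector. Any $\omega$ of these vectors are independent. Let $v_k$ be the vector of color $c(k)$.

Suppose that $k$ hears $j$. Then $j-k\equiv\pm a\pmod K$ for some $a\in[s:d-s]$. Since $pd\le K$, the residue of $p(j-k)$ lies in $[ps:K-ps]$. Multiplying by $q$, we find that
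\[
(c(j)-c(k))K+h(j)-h(k)
\]
is congruent modulo $qK$ to a number strictly between $K$ and $(q-1)K$. This rules out $c(j)=c(k)$. It also rules out $c(j)\equiv c(k)+1\pmod q$ when $h(j)\le h(k)$. So the interferers of height at most $h(k)$ use at most $\omega-1$ colors, all different from $c(k)$. Their vectors do not span $v_k$.
\end{proof}

\begin{theorem}
\label{sci}
Consider SUICP(SCI) on $G$, and let $\F$ be a finite field.
\begin{enumerate}
\item If $U_i=D_i$ and $K_i\ge(D_i+2m_i+1)^2$ for all $i$, then
\[
\prod_i\omega_i\le\beta\le\beta_\F\le\Delta\prod_i\omega_i .
\]
\item If $K_i\ge D_i+U_i+4m_i+2$ for all $i$, then
\[
\prod_i\omega_i\le\beta\le\beta_\F\le\Delta\prod_i\frac{K_i(U_i+2m_i+1)}{(K_i-e_i)(m_i+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{lower1}. The upper bound in 1) follows from Lemmas \ref{product} and \ref{circular}.

For 2), we use the extended messages of \cite{VR} in $n$ dimensions. Split each $x_k$ into equal parts $x_{k,a}$ indexed by $a\in A=\prod_i[0:m_i]$, and put
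\[
y_j=\sum_{b\in A}x_{j-b,b}.
\]
Broadcast the $y_j$ using a code for SUICP(SNI) with parameters $D_i+2m_i$ and $U_i+2m_i$.

Fix $k\in G$ and $a\in A$. Receiver $k$ knows $y_j$ unless $j\in k+\mathcal W+A$, and this set is contained in
\[
k+a+\prod_i[-U_i-2m_i:D_i+2m_i].
\]
So it can act as receiver $k+a$ of the SNI code and decode $y_{k+a}$. If $b\ne a$, then some coordinate of $a-b$ is nonzero and has absolute value at most $m_i$, so $a-b\notin\mathcal W$. Hence receiver $k$ knows every term of $y_{k+a}$ except $x_{k,a}$, which it therefore recovers. The rate is that of the SNI code divided by $|A|$, and Theorem \ref{main} completes the proof.
\end{proof}

\begin{example}
Let $U=D=2$, $m=1$ and $K\ge25$. Theorem \ref{sci} gives $2^n\le\beta\le K\sqrt n\,2^n$, whereas the ring bound of \cite{VR} is $5/2$. Any five consecutive receivers of the ring induce a $5$-cycle. Applying \cite{Lov} to all translates of $[0:4]^n$ shows that orthogonal scheduling has rate at least $5^{n/2}$. So here the exponential gain from coding is present even when $5$ divides $K$.
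\end{example}

\section{Capacity of SUICP(SNI) on Large Tori}
\label{sec4}

We now fix the dimension and show that the bound $B$ is exact on large tori. The code comes from a lattice, in the spirit of the tilings by notched boxes in \cite{Ste}. Let
\[
\Lambda=\Big\{\Big(u_ij_i+e_i\sum_{l=1}^nj_l\Big)_{i=1}^n: j\in\Z^n\Big\}.
\]

\begin{lemma}
\label{lattice}
The lattice $\Lambda$ has index $B$ in $\Z^n$ and meets $\prod_i[-U_i:D_i]$ only in $0$.
\end{lemma}
\begin{proof}
The generating matrix is $\operatorname{diag}(u_i)$ plus a rank-one matrix whose $i$th row is constantly $e_i$. Its determinant is $B$.

Let $j\ne0$. If $\sum_lj_l\ge1$, then some $j_i\ge1$, and the $i$th coordinate of the lattice point is at least $u_i+e_i=D_i+1$. If $\sum_lj_l\le0$, then some $j_i\le-1$, and that coordinate is at most $-U_i-1$.
\end{proof}

\begin{theorem}
\label{cap}
For SUICP(SNI) on $G$ and every finite field $\F$,
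\[
B\le\beta\le\beta_\F\le B\prod_{i=1}^n\frac{K_i}{K_i-D_i}.
\]
In particular, $\beta\to B$ as all $K_i\to\infty$ with the other parameters fixed. If $B$ divides every $K_i$, then the capacity is exactly $1/B$, and a scalar linear code attains it over every field.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{lower1}.

Suppose that $B$ divides every $K_i$. Since $B\Z^n\subseteq\Lambda$, the cosets of $\Lambda$ partition $G$ into $B$ classes. By Lemma \ref{lattice}, no receiver hears another one in its class. Sending the sum of each class gives a code of length $B$.

For general $K_i$, take $T=\prod_i[0:K_i-D_i-1]$. Suppose that $j,k\in T$ and $j_i-k_i\equiv a\pmod{K_i}$ with $a\in[-U_i:D_i]$. Then $|j_i-k_i-a|<K_i$, so $j_i-k_i=a$ in $\Z$. Thus no interference wraps around within $T$. Assign one unit vector of $\F^B$ to each coset of $\Lambda$, and apply Lemma \ref{average}.
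\end{proof}

\begin{example}
Let $n=2$, $U_i=1$ and $D_i=2$. Then $B=8$, and the class of $(k_1,k_2)$ is $k_1-3k_2$ modulo $8$. If $8$ divides $K_1$ and $K_2$, the capacity is $1/8$. Coding along the two axes separately gives at most $1/9$.
\end{example}

\section{Rank of Products of Binary Monomials}
\label{sec5}

The number $B$ also answers a question about tensors. Put $N_i=U_i+D_i$. The \emph{partially symmetric rank} of $\Phi=\bigotimes_ix_i^{U_i}y_i^{D_i}$ is the least $r$ such that
\[
\Phi=\sum_{j=1}^rc_j\bigotimes_{i=1}^n(\xi_{ji}x_i+\eta_{ji}y_i)^{N_i}
\]
with complex coefficients. A factor with $U_i=0$ is a pure power and does not affect the rank, so we assume $U_i\ge1$.

The upper bound $B$ is due to Ga{\l}\k{a}zka \cite{Gal} for $n=2$. For products of W-states, where every $U_i$ is $1$, it is due to Canino, Casarotti and Santarsiero \cite{CCS}. Equality was known in special cases, such as the product of two three-qubit W-states \cite{CF}. We prove it in general. The lower bound is an algebraic form of the layer count in Theorem \ref{lower1}. It treats points on coordinate hyperplanes separately, as in the computation of the Waring rank of monomials \cite{CCG}.

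\begin{theorem}
\label{rank}
If $1\le U_i\le D_i$ for all $i$, then the partially symmetric rank of $\Phi$ over $\C$ is $B$.
\end{theorem}
\begin{proof}
Write $\mathbf U=(U_1,\dots,U_n)$. After rescaling the $c_j$, a decomposition of $\Phi$ is the same as a solution of
\begin{equation}
\label{moments}
\sum_{j=1}^rc_j\prod_i\xi_{ji}^{a_i}\eta_{ji}^{N_i-a_i}=
\begin{cases}1,&a=\mathbf U,\\0,&a\ne\mathbf U,\end{cases}
\end{equation}
for all $a\in\prod_i[0:N_i]$.

\emph{Upper bound.} Let $\chi_1,\dots,\chi_B$ be the characters of $\Z^n/\Lambda$. Let $\xi_{ji}$ be the value of $\chi_j$ on the $i$th unit vector, and put $\eta_{ji}=1$ and $c_j=\chi_j(-\mathbf U)/B$. The left side of \eqref{moments} is then the indicator of $a-\mathbf U\in\Lambda$. By Lemma \ref{lattice}, \eqref{moments} holds.

\emph{Lower bound.} Take a solution of \eqref{moments} in which no pair $(\xi_{ji},\eta_{ji})$ is zero. Choose $\tau\in\C$ such that every $\eta_{ji}+\tau\xi_{ji}$ is nonzero. Let $X\subset\C^n$ be the set of points
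\[
p_j=\big(\xi_{ji}/(\eta_{ji}+\tau\xi_{ji})\big)_{i=1}^n,
\]
and define a functional on $\C[z_1,\dots,z_n]$ by
\[
\varphi(f)=\sum_jc_jf(p_j)\prod_i(\eta_{ji}+\tau\xi_{ji})^{N_i}.
\]
It annihilates every polynomial that vanishes on $X$. By \eqref{moments} and the binomial theorem, $\varphi(z^a)=\prod_i\varphi_i(z_i^{a_i})$ for $a\in\prod_i[0:N_i]$, where
\begin{equation}
\label{phi}
\varphi_i(z_i^{U_i})=1,\qquad\varphi_i(z_i^{b})=0\quad(U_i<b\le N_i).
\end{equation}
Consequently the pairing $(f,f')\mapsto\varphi_i(ff')$ on polynomials of degree at most $U_i$ has an anti-triangular matrix and is nondegenerate.

For $\delta\in\Z_{\ge0}^n$, let $H(\delta)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $\delta_i$ in each $z_i$. Then $H(\delta)\le r$, and nondegeneracy gives $H(\mathbf U)=\prod_iu_i$. We claim that if $\delta_i\ge U_i$ and $\delta_i\le D_i$ for all $i\ne k$, then raising $\delta_k$ from $U_k$ to $D_k$ increases $H$ by at least $e_k\prod_{i\ne k}u_i$. Applying the claim for $k=1,\dots,n$ in turn gives $r\ge B$.

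To prove the claim, write $z,U,D,e$ for $z_k,U_k,D_k,e_k$. Let $Q$ be the space of polynomials in the other variables with degree at most $\delta_i$ in each $z_i$. Let $Q_l$ consist of the polynomials in $z$ of degree at most $l$ with coefficients in $Q$. Split $X$ into the part $X_0$ where $z=0$ and the remaining part $X_1$. Define
\begin{align*}
I&=\{f\in Q: f\text{ vanishes on }X_0\},\\
J_l&=\{f|_{z=0}: f\in Q_l\text{ vanishes on }X_1\}.
\end{align*}
The subspaces $J_l\subseteq Q$ increase with $l$.

Let $\nu_l$ be the dimension of the subspace of $Q_l$ that vanishes on $X$. Filter this subspace by the power of $z$ dividing a polynomial. The constant terms form $J_l\cap I$. For $b\ge1$, the polynomial $z^bf$ vanishes on $X$ exactly when $f$ vanishes on $X_1$, so the corresponding lowest coefficients form $J_{l-b}$. Hence
\[
\nu_l=\dim(J_l\cap I)+\sum_{b=0}^{l-1}\dim J_b .
\]
The quotient $(J_D\cap I)/(J_U\cap I)$ embeds in $J_D/J_U$. Therefore
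\begin{equation}
\label{nu}
\nu_D-\nu_U\le\sum_{b=U+1}^{D}\dim J_b\le e\dim J_D .
\end{equation}

Now let $f\in Q_D$ vanish on $X_1$. Since $U\ge1$, the polynomial $z^Uf$ vanishes on all of $X$. Let $f'$ be any polynomial in the other variables with degree at most $U_i$ in each $z_i$. Then $z^Uff'$ has degree at most $N_i$ in each $z_i$, and \eqref{phi} gives
\[
0=\varphi(z^Uff')=\Big(\bigotimes_{i\ne k}\varphi_i\Big)\big(f|_{z=0}\cdot f'\big).
\]
By nondegeneracy, these equations impose $\prod_{i\ne k}u_i$ independent conditions on $f|_{z=0}\in Q$. So $\dim J_D\le\dim Q-\prod_{i\ne k}u_i$. The increase in $H$ equals $e\dim Q-(\nu_D-\nu_U)$, and by \eqref{nu} this is at least $e\prod_{i\ne k}u_i$.
\end{proof}

\begin{corollary}
For $N_1,\dots,N_n\ge2$, the product of W-states $\bigotimes_ix_iy_i^{N_i-1}$ has partially symmetric rank $2^{n-1}(N_1+\dots+N_n-2n+2)$ over $\C$. Thus the upper bound of \cite{CCS} on this rank is sharp.
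\end{corollary}

\section{Conclusion}
\label{sec6}

We determined the linear broadcast rate of SUICP(SNI) within the factor $\Delta$ on every torus with $K_i\ge D_i+U_i+2$. This gives its exact growth rate with the dimension. For $U=D$ the growth rate is optimal among all codes, and we obtained the corresponding result for SUICP(SCI) when $K\ge(D+2m+1)^2$. In every fixed dimension, we found the capacity of SUICP(SNI) in the limit of large tori.

Three questions remain. For $U<D$ and fixed $K$, the converse in Corollary \ref{growth} covers only linear codes, and for nonlinear codes we only confine the growth rate between $U+1$ and $K(U+1)/(K-D+U)$. For $U<D$ and $m>0$, the bounds of Theorem \ref{sci} do not match in general. Finally, the factor $\Delta$ makes Theorem \ref{main} uninformative for $n=1$, so our results do not settle the capacity of a single ring with arbitrary $K,D,U$ and $m$, which was asked for in \cite{VR}.

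\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{VR} M. B. Vaddi and B. S. Rajan, ``On the broadcast rate of index coding problems with symmetric and consecutive interference,'' arXiv:1801.08865, 2018.
\bibitem{MCJ} H. Maleki, V. R. Cadambe and S. A. Jafar, ``Index coding---an interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Broadcasting with side information: bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{VR5} M. B. Vaddi and B. S. Rajan, ``Near-optimal vector linear index codes for single unicast index coding problems with symmetric neighboring interference,'' arXiv:1705.10614, 2017.
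\bibitem{TIM} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{BKL2} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489, 2011.
\bibitem{SDL} K. Shanmugam, A. G. Dimakis and M. Langberg, ``Graph theory versus minimum rank for index coding,'' arXiv:1402.3898, 2014.
\bibitem{Hae} W. Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{LS} E. Lubetzky and U. Stav, ``Non-linear index coding outperforming the linear optimum,'' arXiv:0806.1919, 2008.
\bibitem{BC} B. Bukh and C. Cox, ``On a fractional version of Haemers' bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Blo} A. Blokhuis, ``On the Sperner capacity of the cyclic triangle,'' \emph{J. Algebraic Combin.}, vol. 2, 1993.
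\bibitem{GKV} L. Gargano, J. K\"orner and U. Vaccaro, ``Sperner capacities,'' \emph{Graphs Combin.}, vol. 9, 1993.
\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997, ch. 15.
\bibitem{Lov} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{Ste} S. Stein, ``The notched cube tiles $\mathbb{R}^n$,'' \emph{Discrete Math.}, vol. 80, 1990.
\bibitem{Gal} M. Ga{\l}\k{a}zka, ``Multigraded apolarity,'' \emph{Math. Nachr.}, vol. 296, 2023; arXiv:1601.06211.
\bibitem{CCS} S. Canino, A. Casarotti and P. Santarsiero, ``A new bound on the rank of tensor product of W-states,'' preprint, 2025.
\bibitem{CF} L. Chen and S. Friedland, ``The tensor rank of tensor product of two three-qubit W states is eight,'' \emph{Linear Algebra Appl.}, vol. 543, 2018.
\bibitem{CCG} E. Carlini, M. V. Catalisano and A. V. Geramita, ``The solution to the Waring problem for monomials and the sum of coprime monomials,'' \emph{J. Algebra}, vol. 370, 2012.
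\end{thebibliography}

\end{document}
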